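# Physarum Dynamics for Flow Problems with Large Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete Physarum dynamics, a model of a slime mold, repeatedly computes an electrical flow and moves the capacities of a network towards it. Straszak and Vishnoi proved that, after preconditioning, it comes $\varepsilon$-close to an optimal directed transshipment in $O(n^6C^3b_P^2\ln(mb_P/\varepsilon))$ steps. Here the graph has $n$ vertices and $m$ arcs, $C$ is the largest cost and $b_P$ is the total demand. We show that, with a different linear-size preconditioning, $O(n^3C\ln(nmCb_P/\varepsilon))$ steps suffice for every feasible instance with integer demands and non-negative integer costs. The bound holds for every constant step size in $(0,1]$, and for both the directed and the undirected dynamics.

We derive this from a theorem on linear programs with integer data and positive costs, started at a positive feasible point, in which the right-hand side enters only through a logarithm. On graphs, this theorem gives $O(n^3C^2)$ steps times a logarithm, without preconditioning. We prove that no fixed step size improves this last bound by more than a constant factor in the worst case, for constant accuracy and sufficiently large costs and demands. All bounds count steps in exact arithmetic.

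## 1 Introduction

The slime mold *Physarum polycephalum* can find the shortest route between two food sources in a maze [12]. Tero, Kobayashi and Nakagaki [19] explained this by a feedback rule: tubes that carry much flow widen, and the others shrink. The rule also makes sense for the transshipment problem [4, 10] and for linear programs [16], where it can be studied as an algorithm.

To describe it, consider the program
$$\min\{c^\top x : Ax=b,\ x\ge 0\},$$
where $c>0$ and $A\in\mathbb Z^{d\times E}$ has rank $d$. In the transshipment problem, $A$ is the incidence matrix of a connected directed graph with one row deleted, and $b_v$ is the required net outflow at $v$. We write $\Delta_e z=(A^\top z)_e$. A vector $x>0$ determines potentials $p$ and an electrical flow $q$ by
$$A\,\mathrm{Diag}(x_e/c_e)\,A^\top p=b,\qquad q_e=\frac{x_e}{c_e}\Delta_e p .$$
The *undirected* and the *directed* dynamics with step size $h$ are, respectively,
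$$x(k+1)=(1-h)x(k)+h|q(k)|, \tag{1.1}$$
$$x(k+1)=(1-h)x(k)+h\,q(k). \tag{1.2}$$

Becchetti et al. [1] gave the first bounds on the number of steps, for shortest paths. Straszak and Vishnoi [15] treated transshipment, with total demand $b_P=\sum_{v:b_v>0}b_v$. They showed that (1.1) approximates the undirected optimum within a factor $1+\varepsilon$ in $O(nC\ln(nCb_P)/\varepsilon^3)$ steps. They also showed that (1.2), on a preconditioned graph and with $h=1/(4n^5C^2b_P)$, comes $\varepsilon$-close to an optimal directed flow in $O(n^6C^3b_P^2\ln(mb_P/\varepsilon))$ steps.

The analysis of (1.2) was extended to linear programs in [16] and sharpened by Becker et al. [2]. The bounds in [2, 15] for approaching an optimal solution are polynomial in the magnitude of $b$. This is a real restriction, because capacities turn into demands when a capacitated problem is reduced to transshipment. Even for maximum flow these bounds are only pseudo-polynomial. We therefore ask:

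*Do the discrete Physarum dynamics need only polynomially many steps when the demands are written in binary?*

We show that they do, for costs written in unary and after a simple preconditioning. We also lower the dependence on $C$ from cubic to linear, and the dependence on $n$ from $n^6$ to $n^3$.

### 1.1 Our results

Let $G_0=(V_0,E_0)$ be a loopless directed graph with $n\ge2$ vertices, $m$ arcs and incidence matrix $B_0$. The costs are integers in $[0,C]$ with $C\geq 1$. The demand vector $b\ne0$ is integral, and the instance is feasible. We precondition in two stages.

1. **Bypass.** Add vertices $r,r'$ of demand zero, an arc $(r,r')$ of cost $nC$, and arcs $(v,r)$ and $(r',v)$ of cost 1 for each $v\in V_0$. Call this graph $G_1$. With $\rho=b-B_0\mathbf 1$, define $f^0$ to be 1 on $E_0$, and
$$f^0_{(v,r)}=1+\max(\rho_v,0),\quad f^0_{(r',v)}=1+\max(-\rho_v,0),\quad f^0_{(r,r')}=n+\tfrac12\|\rho\|_1 .$$
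2. **Split and shift.** Put $Z=2m+n+b_P+1$ and $K=256n^2C$. Replace each vertex $v$ of $G_1$ by $v^+$, with net outflow $Z+b_v$, and $v^-$, with net outflow $-Z$. An arc $e=(v,w)$ becomes $(v^+,w^-)$, with cost $K+c_e$ and initial value $f^0_e$. Add arcs $(v^+,v^-)$ of cost $K$, with initial value $Z$ minus the inflow of $f^0$ at $v$.

This gives a graph $G$ with $2n+4$ vertices and $m+3n+3$ arcs, and a starting point $x(0)$. The splitting is Orden's reduction of transshipment to transportation [13].

**Theorem 1.1 (Main theorem: transshipment).** *Let $0<h\le1$ and $0<\varepsilon<1$. On the preconditioned instance, (1.1) and (1.2) generate the same sequence of positive vectors. After*
$$k=O\!\left(\frac{n^3C}{h}\,\ln\frac{nmCb_P}{\varepsilon}\right)$$
*steps, and at all later steps, the restriction of $x(k)$ to $E_0$ is at $\ell_\infty$-distance less than $\varepsilon$ from an optimal flow of $G_0$.*

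Zero costs are allowed, so the textbook reduction from capacitated minimum cost flow [9] applies directly. Maximum flow is the case $C=1$. With integer capacities at most $F$ and constant $h$, the dynamics thus comes $\varepsilon$-close to a maximum flow in $O((n+m)^3\ln(nmF/\varepsilon))$ steps.

An undirected instance is handled by replacing each edge with two opposite arcs. The dependence on $1/\varepsilon$ is then logarithmic, whereas it is cubic in [15]. The undirected bound of [15] needs no preconditioning, however, and remains smaller for $\varepsilon$ above roughly $n^{-2/3}$. For $h=1$, the recurrence (1.1) is iteratively reweighted least squares [17].

Theorem 1.1 follows from a result that involves no preconditioning. Let $M=|E|$, and let $\mathcal D$ be the largest absolute value of a $d\times d$ minor of $A$. Define the norm
$$\|a\|_A=\mathcal D\max_{T\subseteq E,\ |T|\le d}\ \sum_{e\in T}|a_e|,$$
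which satisfies $\|a\|_\infty\le\|a\|_A\le d\mathcal D\|a\|_\infty$. The parameters of the theorem are
$$\Gamma=\|c\|_A,\qquad \omega=\min_{\pi}\|c-A^\top\pi\|_A\le\Gamma,$$
$$U=\max\Big\{c^\top x(0),\ \max_e \frac1{x_e(0)}\Big\},\qquad \Lambda=\ln(M\mathcal DU^2).$$

**Theorem 1.2 (Main theorem: linear programs).** *Let $A\in\mathbb Z^{d\times E}$ have rank $d$, let $b\in\mathbb Z^d$ and $c\in\mathbb Z^E_{>0}$, and let $x(0)>0$ satisfy $Ax(0)=b$. Suppose that $h>0$ and $16\,d\mathcal D\,\omega h\le c_{\min}$. Then the iterates of (1.2) are positive and feasible, and the following hold.*

1. *For every $k\ge1$ there is an optimal solution $f^\star$ with $\|x(k)-f^\star\|_\infty\le\exp\big(3\Lambda-hk/(2\Gamma)\big)$.*
2. *There is an optimal dual solution $p^\star$ with $\|A^\top(p(k)-p^\star)\|_\infty\le 4\Lambda\Gamma/(hk)$ for every $k\ge1$.*

The step size $h=c_{\min}/(16d\mathcal D\Gamma)$ is always admissible, and depends on neither $b$ nor $\varepsilon$. With it, $O(\mathcal D^3\|c\|_1^3c_{\min}^{-2}(\Lambda+\ln\frac1\varepsilon))$ steps suffice. Apart from the logarithm and the normalization of minors, the bound of Becker et al. [2, Theorem 1.4] is this quantity multiplied by $\|b\|_1\,\mathrm{opt}/\Phi^2$. Here $\Phi$ is the cost gap between the optimum and the best non-optimal vertex. For graphs, the worst-case bounds compare as follows.

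| Result | Setting | Steps, omitting one logarithm |
|---|---|---|
| [15, Theorem 1.2] | preconditioned | $n^6C^3b_P^2$ |
| [2, Theorem 1.4] | positive feasible start | $nm^3C^4b_P^2$ |
| Theorem 1.2 | positive feasible start | $n^3C^2$ |
| Theorem 1.1, constant $h$ | preconditioned | $n^3C$ |

The third row is tight, including its logarithmic dependence on the demands.

**Theorem 1.3 (Lower bound).** *Let $n\ge2$, $C\ge9n^2$ and $\beta\ge(nC)^7$ be integers. There is a transshipment instance with $O(n)$ vertices and arcs, integer costs in $[1,C]$, and a positive integral feasible start with entries $O(n\beta)$, such that the following holds for every $h>0$. If the iterates $x(0),\dots,x(k)$ of (1.2) are positive and $x(k)$ is within $\ell_\infty$-distance 1 of an optimal flow, then $k\ge n^3C^2\ln\beta/12000$.*

Theorems 1.2, 1.1 and 1.3 are proved in Section 4, Section 5 and Appendix B, respectively.

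**Discussion and open problems.** In continuous time, the feasible directed dynamics follows the path of entropy-regularized optima [16], and Bonifaci [3] bounded the time it needs to approximate the optimal value. Asymptotic convergence of the dual variables was studied by Cominetti and San Martín [8] for the regularized path, and by Ito et al. [10] for the dynamics. Müller, Çaycı and Montúfar [11] showed that the exponential rate of the continuous Fisher–Rao flow is governed by slopes along the edges of the polytope, rather than by gaps between vertices. Our use of cycles is in the same spirit. Removing the dependence on $b$ through properties of the matrix goes back to Tardos [18], and Cole et al. [7] obtain a logarithmic dependence for a different first-order method. The new ingredient here is a sharp bound on the error that accumulates under a fixed Euler step.

We count electrical flow computations and do not analyze bit lengths. The bounds are far from those of the fastest flow algorithms [6]. Our analysis needs a feasible start, so it does not cover the particular starting point of [15]. It also does not address the question in [15] of approximating the value in time logarithmic in $C$. Theorem 1.3 concerns instances without preconditioning, and we do not know whether another preconditioning can improve the factor $n^3$ in Theorem 1.1.

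## 2 Technical overview

The earlier proofs follow barrier functions $\sum_e f_ec_e\ln x_e$ in which $f$ is a whole solution. These functions, and their discretization errors, scale with $b$. We instead decompose the difference between $x(k)$ and a nearest optimum into cycles. Each such cycle has cost at least 1, and its entries do not depend on $b$.

Write the update as $x_e\leftarrow x_e(1+u_e)$, with $u_e=h(\Delta_ep/c_e-1)$. If the update were $x_e\leftarrow x_e\exp(u_e)$, then $\ln x_e$ would be determined by the time-averaged potentials, as in [10]. Potentials cancel around a cycle, so every cycle of positive cost would be emptied at an exponential rate. The true update differs from this ideal by the gap between the arithmetic and geometric means of the factors $1+u_e$. This gap is controlled by the *variance* of $u_e$ over time, which can be small even when $u_e$ is not.

The main step shows that $p(k)$ is within $O(1/k)$ of its own running average. Consider a cut. Weighted by their capacities, its arcs have nearly the same value of $\ln x_e$, because the entropy of a distribution on $M$ points is at most $\ln M$. These arcs have therefore grown at nearly the same average rate. The common rate cancels by flow conservation if the cut has demand zero. Otherwise the demand is at least 1 in absolute value, and the common rate is nearly zero. This cancellation on all cuts bounds the distance from $p(k)$ to its average in terms of the variances. The variances are in turn sums of squares of earlier such distances, and an induction closes the loop.

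Finally, the admissible step depends on the costs only through $c_{\min}/\omega$. When all arcs go from one side of a bipartition to the other, adding $K$ to every cost raises $c_{\min}$ and changes neither $\omega$ nor the optimal flows. The shift therefore does the work of a small step size. It also removes the cheap arcs that are responsible for the second factor of $C$, and it keeps all currents positive.

## 3 Preliminaries

### 3.1 Cuts, cycles and conformal decompositions

A non-zero vector of a subspace is *elementary* if its support is minimal. A vector $w'$ *conforms* to $w$ if $w'_ew_e>0$ whenever $w'_e\neq0$.

A *cut* is an elementary vector $\xi$ of the row space of $A$ such that $\|\xi\|_\infty\le\mathcal D$ and $\xi=A^\top\eta$ for some $\eta\in\mathbb Z^d$. For every feasible $x$, the number $\xi^\top x=\eta^\top b$ is an integer. A *cycle* is an integral elementary vector $\chi$ of $\ker A$ with $\|\chi\|_\infty\le\mathcal D$. It has at most $d+1$ non-zero entries. For graphs $\mathcal D=1$, and these are the signed minimal cuts and the signed simple cycles.

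**Fact 3.1.** *Every vector in the row space of $A$ is a positive combination of at most $d$ cuts conforming to it. Every vector in $\ker A$ is a positive combination of at most $M$ cycles conforming to it.*

*Proof.* Every vector of a subspace is a sum of elementary vectors conforming to it [14]. By Carathéodory's theorem, the number of terms can be taken to be at most the dimension. It remains to scale the terms.

An elementary vector of the row space vanishes on some $d-1$ independent columns $A_J$. It is therefore proportional to $A^\top\eta$, where $\eta$ is the integral vector defined by $\eta^\top a=\det[A_J\,|\,a]$. An elementary vector of the kernel is supported on a basis plus one column. By Cramer's rule it is proportional to a vector of signed $d\times d$ minors. □

## 4 Discrete dynamics for linear programs

This section proves Theorem 1.2. We assume throughout that $A,b,c,x(0)$ are as in the theorem. Except in Lemma 4.5 and the proof of the theorem itself, we only need the weaker step condition
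$$16\,\omega h\le c_{\min}. \tag{4.1}$$
Put $u_e(k)=h(\Delta_ep(k)/c_e-1)$, so that $x_e(k+1)=x_e(k)(1+u_e(k))$.

### 4.1 The dynamics and its averages

The first lemma is a linear-algebraic form of the sweep-cut argument of [15].

**Lemma 4.1 (Cut bound).** *Let $x\in\mathbb R^E_{>0}$, $a\in\mathbb R^E_{\ge0}$ and $z\in\mathbb R^d$. Suppose that every cut $\xi$ satisfies*
$$\sum_e\frac{x_e}{c_e}\,\xi_e\,\Delta_ez\le\sum_e\frac{x_e}{c_e}\,|\xi_e|\,a_e .$$
*Then $\|A^\top z\|_\infty\le\|a\|_A$.*

*Proof.* Write $A^\top z=\sum_i\alpha_i\xi^i$ as in Fact 3.1. Since $\xi^i_e\Delta_ez=|\xi^i_e||\Delta_ez|$, the hypothesis gives an index $e(i)$ in the support of $\xi^i$ with $|\Delta_{e(i)}z|\le a_{e(i)}$. Let $T$ be the set of these indices, so that $|T|\le d$. For $e\in T$, integrality and conformity give
$$\sum_{i:\,e(i)=e}\alpha_i\le\sum_i\alpha_i|\xi^i_e|=|\Delta_ez|\le a_e .$$
Hence $\|A^\top z\|_\infty\le\mathcal D\sum_i\alpha_i\le\mathcal D\sum_{e\in T}a_e$. □

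**Lemma 4.2 (Positivity and bounded potentials).** *Let $\pi$ attain the minimum defining $\omega$. For every $k\ge0$:*

1. *$x(k)>0$, $Ax(k)=b$ and $\sum_ex_e(k)\le c^\top x(k)\le U$;*
2. *$\|A^\top(p(k)-\pi)\|_\infty\le\omega$;*
3. *$|\Delta_ep(k)-c_e|\le2\omega$ and $|u_e(k)|\le1/8$ for all $e$.*

*Proof.* Part 1 holds for $k=0$. Assume that it holds at step $k$, and omit $k$ from the notation. Since $A(q-x)=0$, every $w$ in the row space satisfies
$$\sum_e\frac{x_e}{c_e}\,w_e\,(\Delta_ep-c_e)=0. \tag{4.2}$$
Thus Lemma 4.1 applies with $z=p-\pi$ and $a=|c-A^\top\pi|$, which gives part 2. Part 3 follows from $\|c-A^\top\pi\|_\infty\le\omega$ and (4.1). In particular $x(k+1)$ is positive, and it is feasible because $Aq=b$. Finally, (4.2) with $w=A^\top p$ gives
$$c^\top(q-x)=-\sum_e\frac{x_e}{c_e}(\Delta_ep-c_e)^2\le0 .$$
So the cost does not increase, and part 1 holds at step $k+1$. □

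**Definition 4.3 (Averages).** For $k\ge1$, let $\bar p(k)$ and $\bar u_e(k)$ be the averages of $p(j)$ and $u_e(j)$ over $0\le j<k$. We use the following quantities.

1. Growth: $\lambda_e(k)=\ln\big(x_e(k)/x_e(0)\big)$ and $\gamma_e(k)=\exp(\lambda_e(k)/k)-1$.
2. Accumulated excess: $y_e(k)=hk(\Delta_e\bar p(k)-c_e)=c_e\sum_{j<k}u_e(j)$.
3. Spread: $\sigma_e(k)=\sum_{j<k}(u_e(j)-\bar u_e(k))^2$.
4. Drift: $R(k)=\|A^\top(p(k)-\bar p(k))\|_\infty$ and $Q(k)=\sum_{j=1}^{k-1}R(j)^2$.

Here $1+\gamma_e(k)$ is the geometric mean of the factors $1+u_e(j)$, so $|\gamma_e(k)|\le1/8$.

**Lemma 4.4 (Properties of the averages).** *For all $k\ge1$ and all $e$:*

1. *$0\le k(\bar u_e(k)-\gamma_e(k))\le\sigma_e(k)\le h^2Q(k)/c_e^2$;*
2. *$c_e\lambda_e(k)\le y_e(k)\le\frac98\Lambda c_e+c_e\sigma_e(k)$;*
3. *if $H\geq 0$ and $R(j)\le H/j$ for $1\le j<k$, then $Q(k)\le4\omega H$.*

*Proof.* The first inequality of part 1 is the inequality of arithmetic and geometric means, and the second is a variance refinement of it (compare [5]). Indeed, summing (A.2) with $s=u_e(j)$ and $t=\bar u_e(k)$ gives
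$$k\big(\ln(1+\bar u_e(k))-\ln(1+\gamma_e(k))\big)\le\tfrac23\sigma_e(k),$$
and (A.1) then gives the claim. For the third inequality we use $\sigma_e(1)=0$ and the running-variance identity [20]
$$\sigma_e(j+1)=\sigma_e(j)+\tfrac j{j+1}\big(u_e(j)-\bar u_e(j)\big)^2,$$
together with $|u_e(j)-\bar u_e(j)|\le hR(j)/c_e$.

The lower bound in part 2 follows from $\ln(1+u)\le u$. For the upper bound, note that $\lambda_e(k)\le2\ln U\le\Lambda$. By (A.1), $k\gamma_e(k)\le\frac98\Lambda$, and part 1 finishes the argument.

Lemma 4.2(2) gives $R(j)\le2\omega$. Part 3 now follows from (A.3). □

### 4.2 Proof of convergence

The central claim is that the spread stays bounded, however long the dynamics runs.

**Lemma 4.5 (The potentials settle).** *If $16d\mathcal D\omega h\le c_{\min}$, then for all $k\ge1$ and all $e$,*
$$R(k)\le\frac{2\Lambda\Gamma}{hk}\qquad\text{and}\qquad c_e\sigma_e(k)\le\frac{\Lambda\Gamma}{2d\mathcal D}.$$

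We first deduce the theorem.

*Proof of Theorem 1.2 assuming Lemma 4.5.* Positivity and feasibility were shown in Lemma 4.2. By Lemmas 4.4 and 4.5,
$$c_e\lambda_e(k)\le y_e(k)\le\frac98\Lambda c_e+\frac{\Lambda\Gamma}{2d\mathcal D}. \tag{4.3}$$

Fix $k\geq 1$, and let $f^\star$ be an optimal solution nearest to $x=x(k)$ in the $\ell_1$-norm. Decompose $x-f^\star$ by Fact 3.1, and let $\alpha\chi$ be one of the terms. The point $f^\star+\alpha\chi$ lies coordinatewise between $f^\star$ and $x$. It is therefore feasible and strictly nearer to $x$, so it is not optimal. By integrality, $c^\top\chi\ge1$. Since $A\chi=0$, we obtain
$$hk\le hk\,c^\top\chi=-\sum_e\chi_ey_e(k).$$
Some coordinate of $\chi$ is positive. At each such coordinate $\alpha\le x_e\le U$, and hence $-y_e(k)\le c_e\ln(U/\alpha)$. At the negative coordinates we use the upper bound in (4.3). The support of $\chi$ has size at most $d+1\le2d$, so $\sum_e|\chi_e|c_e\le2\Gamma$ and $\|\chi\|_1\le2d\mathcal D$. Therefore
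$$hk\le2\Gamma\ln(U/\alpha)+\tfrac94\Lambda\Gamma+\Lambda\Gamma\le2\Gamma\big(\ln(U/\alpha)+2\Lambda\big).$$
This gives $\alpha\le U\exp(2\Lambda-hk/(2\Gamma))$. There are at most $M$ terms, each with $\|\chi\|_\infty\le\mathcal D$. As $M\mathcal DU\le e^\Lambda$, part 1 follows.

For part 2, put $H=2\Lambda\Gamma/h$. We have $\bar p(k+1)-\bar p(k)=(p(k)-\bar p(k))/(k+1)$, and so
$$\|A^\top(\bar p(k+1)-\bar p(k))\|_\infty\le\frac H{k(k+1)} .$$
Since $A^\top$ is injective, $\bar p(k)$ converges to some $p^\star$, and $\|A^\top(\bar p(k)-p^\star)\|_\infty\le H/k$. Adding $R(k)\le H/k$ gives the stated rate.

By (4.3), $y_e(k)$ is bounded above, so $A^\top p^\star\le c$. If $\Delta_ep^\star<c_e$, then $y_e(k)\to-\infty$, and (4.3) gives $x_e(k)\to0$. Thus the duality gap $\sum_ex_e(k)(c_e-\Delta_ep^\star)$ tends to zero, and $p^\star$ is optimal. □

Lemma 4.5 rests on the next two facts, which require only (4.1).

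**Fact 4.6.** *For every cut $\xi$ and every $k\ge1$,*
$$k\Big|\sum_e\xi_ex_e(k)\gamma_e(k)\Big|\le\frac98\Lambda\sum_e|\xi_e|x_e(k).$$

**Fact 4.7.** *For every $k\ge1$,*
$$hkR(k)\le\frac98\Lambda\Gamma+\big\|(c_e\sigma_e(k))_{e\in E}\big\|_A .$$

*Proof of Fact 4.6.* We omit the argument $k$, and all sums run over the support of $\xi$. Define
$$X=\sum_e|\xi_e|x_e,\qquad \mu_e=\frac{|\xi_e|x_e}X,\qquad \lambda^\circ=\min(0,\ln X),\qquad\gamma^\circ=\exp(\lambda^\circ/k)-1 .$$
If $X\ge1$, then $\gamma^\circ=0$. If $X<1$, then $\xi^\top x$ is an integer of absolute value less than 1, so it is zero. In both cases $\gamma^\circ\,\xi^\top x=0$. By (A.1),
$$k\Big|\sum_e\xi_ex_e\gamma_e\Big|=k\Big|\sum_e\xi_ex_e(\gamma_e-\gamma^\circ)\Big|\le\frac98X\sum_e\mu_e|\lambda_e-\lambda^\circ| .$$
Next,
$$\lambda_e-\lambda^\circ=\ln\mu_e+\big[\max(0,\ln X)-\ln|\xi_e|-\ln x_e(0)\big].$$
We have $X\le\mathcal DU$, $1\le|\xi_e|\le\mathcal D$ and $1/U\le x_e(0)\le U$. So the bracket has absolute value at most $\ln(\mathcal DU^2)$. The entropy $\sum_e\mu_e\ln(1/\mu_e)$ is at most $\ln M$. Together these give $\sum_e\mu_e|\lambda_e-\lambda^\circ|\le\Lambda$. □

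*Proof of Fact 4.7.* Let $x=x(k)$ and $z=hk(\bar p(k)-p(k))$, so that $\Delta_ez/c_e=k(\bar u_e(k)-u_e(k))$. For a cut $\xi$, equation (4.2) says that $\sum_e\xi_ex_eu_e(k)=0$. Using Lemma 4.4(1) and Fact 4.6, we get
$$\sum_e\frac{x_e}{c_e}\xi_e\Delta_ez=k\sum_e\xi_ex_e\bar u_e(k)\le\sum_e|\xi_e|x_e\Big(\frac98\Lambda+\sigma_e(k)\Big).$$
Now apply Lemma 4.1 with $a_e=\frac98\Lambda c_e+c_e\sigma_e(k)$, and use the triangle inequality. □

*Proof of Lemma 4.5.* Put $H=2\Lambda\Gamma/h$. Assume inductively that $R(j)\le H/j$ for $1\le j<k$, which is vacuous for $k=1$. Parts 1 and 3 of Lemma 4.4 give
$$c_e\sigma_e(k)\le\frac{4\omega h^2H}{c_{\min}}\le\frac{hH}{4d\mathcal D}=\frac{\Lambda\Gamma}{2d\mathcal D}.$$
Fact 4.7 then yields $hkR(k)\le\frac98\Lambda\Gamma+\frac12\Lambda\Gamma\le hH$. □

## 5 Discrete dynamics for the transshipment problem

We now prove Theorem 1.1. In this section a *feasible flow* is a non-negative flow that meets the demands.

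### 5.1 The preconditioned instance

**Lemma 5.1 (Correctness of the preconditioning).** *The graph $G$ is connected, and $x(0)$ is a positive integral feasible flow. Every optimal flow of $G$ restricts to an optimal flow of $G_0$.*

*Proof.* The graph $G_1$ is connected through $r$, and each $v^+$ is adjacent to $v^-$. So $G$ is connected.

Take a feasible flow of $G$, and let $f$ be its restriction to the arcs of $G_1$. Conservation at $v^-$ forces the value on $(v^+,v^-)$ to be $Z$ minus the inflow of $f$ at $v$. Conservation at $v^+$ then says that $f$ has net outflow $b_v$ at $v$. Thus restriction is a bijection from the feasible flows of $G$ onto the feasible flows of $G_1$ whose inflows are all at most $Z$. It lowers the cost by the constant $K(n+2)Z$.

The vector $f^0$ is positive and integral, and it is feasible in $G_1$ because $\sum_v\rho_v=0$. We have $\frac12\|\rho\|_1\le b_P+m$. So the inflow of $f^0$ is at most $n+m+b_P$ at $r$ and $r'$, and at most $2m+1+b_P$ elsewhere. Both numbers are less than $Z$, which proves the claim about $x(0)$.

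Next we show that an optimal flow $f$ of $G_1$ avoids the bypass. Let $f'$ be feasible in $G_0$, and decompose $f-f'$ into conforming cycles. If $f$ uses a new arc, then so does one of these cycles. That cycle traverses new arcs only forwards, so it contains $(r,r')$. It contains at most $n-1$ old arcs, so its cost is at least $nC-(n-1)C>0$. Subtracting its term from $f$ gives a cheaper feasible flow, a contradiction.

Finally, since costs are non-negative, $G_0$ has an optimal flow with no directed cycle. Its inflows are at most $b_P<Z$. Hence the bound on inflows does not change the optimal value, and the last claim follows. □

### 5.2 Proof of convergence

*Proof of Theorem 1.1.* Let $A$ be the incidence matrix of $G$ without the row of $r^-$. Then $\mathcal D=1$, $d=2n+3\le4n$ and $c_{\min}=K$.

Let $\pi$ equal $K$ on the vertices $v^+$ and $0$ on the vertices $v^-$. The vector $c-A^\top\pi$ consists of the unshifted costs. One of these is $nC$, and the others lie in $[0,C]$. Therefore
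$$\omega\le nC+(2n+2)C\le4nC,\qquad\Gamma\le dK+4nC\le1025\,n^3C .$$
It follows that $16d\mathcal D\omega h\le256n^2C=c_{\min}$ for every $h\le1$, so Theorem 1.2 applies to (1.2). By Lemma 4.2(3), $\Delta_ep(k)\ge K-8nC>0$ for all $e$ and $k$. Hence $q(k)>0$, and by induction (1.1) generates the same sequence.

We have $x(0)\ge1$ and $U\le(K+nC)(n+2)Z$, so $\Lambda=O(\ln(nmCb_P))$. For $k\ge(6\Gamma/h)(\Lambda+\ln\frac1\varepsilon)$, the point $x(k)$ is within $\varepsilon^3<\varepsilon$ of an optimal flow of $G$. Lemma 5.1 completes the proof. □

## A Elementary inequalities

The mean value theorem gives, for $s,t\in(-1,1/8]$,
$$|s-t|\le\tfrac98\,|\ln(1+s)-\ln(1+t)|. \tag{A.1}$$
Taylor's theorem gives, for $s,t\in[-1/8,1/8]$,
$$\tfrac13(s-t)^2\le\ln(1+t)+\frac{s-t}{1+t}-\ln(1+s)\le\tfrac23(s-t)^2. \tag{A.2}$$
For $a,H\ge0$,
$$\sum_{j\ge1}\min(a,H/j)^2\le\int_0^\infty\min(a,H/s)^2\,ds=2aH. \tag{A.3}$$

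## B A matching lower bound on convergence time

We prove Theorem 1.3. Put $\ell=nC$, so that $\ell\ge9n^3\ge72$ and $\beta\ge\ell^7$. The instance has three blocks glued at one vertex. The first rules out large steps, and the second is slow for small steps. In the third, the discretization errors of $n-1$ cheap arcs add up along one cycle of cost 1.

The demands of each block are the net outflows of its initial vector. They sum to zero within the block, so the blocks evolve, and are optimized, independently.

We use six long arcs of cost $O(\ell)$. Each stands for a path of $O(n)$ arcs with integer costs in $[1,C]$ and equal initial values. The arcs of such a path carry the same current and keep equal values, so the path behaves as a single arc.

Suppose that $x(0),\dots,x(k)$ are positive and that $x(k)$ is within distance 1 of an optimal flow. The second block below shows that $k\geq 1$.

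**The first block** consists of an arc of cost $240\ell$ and initial value $\beta+1$, and an opposite arc of cost 1 and initial value 1. The initial potential drop along the long arc is
$$\frac{\beta}{(\beta+1)/(240\ell)+1}\ge80\ell .$$
After one step the opposite arc has value at most $1-80\ell h$. Hence
$$h<1/(80\ell). \tag{B.1}$$

**The second block** consists of two parallel arcs of costs $\ell-1$ and $\ell$, each with initial value $\beta$. The potential drop is always at least $\ell-1$. So the dearer arc, which is unused in the optimum, has value at least $\beta(1-h/\ell)^k\ge\beta \exp(-2hk/\ell)$ at step $k$. Hence
$$\ell\ln\beta\le2hk. \tag{B.2}$$

**The third block** has vertices $s,t,w$ and $s_i,t_i$ for $1\le i\le n$, where $t_{n+1}=t_1$. Its arcs are as follows.

| Arc | Cost | Initial value |
|---|---|---|
| $(s,w)$ | $\ell$ | $2n\beta$ |
| $(t,w)$ | $2\ell$ | $\beta$ |
| $(s_i,s)$ and $(t,t_i)$ | $3n^2$ | $\beta$ |
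| $g$, a second arc from $t$ to $w$ | $\ell$ | 1 |
| $e_i=(s_i,t_i)$ | $1$ for $i<n$, and $3n^2-n$ for $i=n$ | 1 |
| $e'_i=(s_i,t_{i+1})$ | $3n$ | 1 |

The first three rows form a spanning tree. The arcs $e_i$ have total cost $3n^2-1$, and the arcs $e_i'$ have total cost $3n^2$.

From now on, the notation of Section 4 refers to this block alone. Here $\mathcal D=c_{\min}=1$, $d=2n+2\le3n$ and $\omega\le\Gamma\le5\ell$. Also $M\le\ell$ and $U\le\beta\ell^2$, so $\Lambda\le3\ln\beta$. By (B.1), condition (4.1) holds.

To identify the optimum, give $w$ potential 0, and give $s,t,t_1$ potential $\ell$. Extend these potentials so that each $e_i$ has drop $c_{e_i}$ and each $e'_i$ has drop $3n-1/n$. This is consistent, since both families of drops sum to $3n^2-1$. All $s_i$ and $t_i$ then have potentials strictly between $\ell-3n^2$ and $\ell+3n$. So the drop equals the cost on $(s,w)$, $g$ and the $e_i$, and is strictly smaller on every other arc. These tight arcs support a feasible flow, with values $n\beta$, $(n+1)\beta+1$ and $\beta+2$, respectively. By complementary slackness, every optimal flow sends $\beta+2$ along each $e_i$. In particular,
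$$x_{e_i}(k)>1\quad\text{for all } i. \tag{B.3}$$

Define
$$\mathcal L=\sum_{i<n}\ \sum_{j<k}u_{e_i}(j)^2 .$$

**Lemma B.1 (Errors accumulate).** $\mathcal L\ge nh\ell^2\ln\beta/32$.

*Proof.* Let $\tau$ be a potential whose drop equals the cost on every tree arc. Its drop is $2\ell$ on $g$, and $6n^2-\ell$ on each $e_i$ and $e'_i$. So $|\Delta_e\tau-c_e|\le\ell$ on every non-tree arc.

Let $\nu(j)$ be the total value of $x(j)$ on the non-tree arcs, and suppose that $\nu(j)\le2\sqrt\beta$. Since $x(j)-x(0)$ is a circulation, every tree arc has value at least $\beta-\nu(j)-\nu(0)\ge\beta/2$.

The equations defining $p(j)$ are the normal equations for minimizing $\sum_e x_e(j)(\Delta_ez-c_e)^2/c_e$ over $z$. Comparing with $z=\tau$, we find on every tree arc
$$(\Delta_ep(j)-c_e)^2\le\frac{2\ell}{\beta/2}\,\nu(j)\,\ell^2\le\frac{8\ell^3}{\sqrt\beta}\le1 .$$
The ends of each $e_i$ and $e_i'$ are joined by four tree arcs. So the drop of $p(j)$ on these arcs is at most $6n^2-\ell+4\le-\ell/2$. Thus their values decrease, and $u_{e_i}(j)\le-h\ell/2$ for $i<n$. The drop on $g$ is at most $2\ell+1$, so $u_g(j)\le2h$.

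By induction, for every $j\le\ln\beta/(4h)$ we have $x_{e_i}(j),x_{e_i'}(j)\le1$ and $\nu(j)\le2n+\exp(2hj)\le2\sqrt\beta$. By (B.3), all these steps precede step $k$. There are at least $\ln\beta/(4h)$ of them, and each contributes at least $(n-1)h^2\ell^2/4$ to $\mathcal L$. □

**Lemma B.2 (Errors delay convergence).** $hk\ge\mathcal L/6-2\Lambda\Gamma$.

*Proof.* Define $H$ by $hH=3\Lambda\Gamma+2\mathcal L$. We always have $\sigma_e(j)\le\sum_{j'<j}u_e(j')^2$. Every arc other than $e_1,\dots,e_{n-1}$ has cost at least $3n\ge d$. So Fact 4.7 and Lemma 4.4(1) give, for $1\le j\le k$,
$$hjR(j)\le\tfrac98\Lambda\Gamma+\mathcal L+h^2Q(j).$$
If $R(j')\le H/j'$ for $1\le j'<j$, then Lemma 4.4(3) and (4.1) give $h^2Q(j)\le hH/4$, and hence $R(j)\le H/j$. By induction, $h^2Q(k)\le hH/4$. Lemma 4.4 now yields
$$\sum_iy_{e'_i}(k)\le\tfrac98\Lambda\cdot3n^2+n\cdot\frac{h^2Q(k)}{3n}\le2\Lambda\Gamma+\frac{\mathcal L}6 .$$
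On the other hand, (A.2) with $t=0$ gives $u\ge\ln(1+u)+u^2/3$ for $|u|\le1/8$, and (B.3) gives $\lambda_{e_i}(k)\ge0$. Therefore $\sum_iy_{e_i}(k)\ge\mathcal L/3$.

The potentials cancel around the cycle formed by the arcs $e_i$ and $e'_i$, and this cycle has cost 1. Hence
$$hk=\sum_iy_{e_i}(k)-\sum_iy_{e'_i}(k)\ge\frac{\mathcal L}6-2\Lambda\Gamma. \qquad\square$$

*Proof of Theorem 1.3.* By (B.2), $2\Lambda\Gamma\le30\,\ell\ln\beta\le60hk$. Lemmas B.1 and B.2 then give
$$61\,hk\ge\frac{\mathcal L}6\ge\frac{nh\ell^2\ln\beta}{192}.$$
The step size cancels, and $\ell=nC$ gives $k\ge n^3C^2\ln\beta/12000$. □
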